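# Relay-Reduce: Compressing One-Sided Sketches with Asymptotically Optimal Traffic on Every Network of Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frequency sketches are compressed to save bandwidth, and compression methods for the Count-Min sketch are designed so that no frequency is ever underestimated. We determine, up to a constant factor, how much traffic this guarantee requires. Let $G$ be a known connected network in which every site holds a stream, with at most $N$ items in total. An analyzer must never underestimate a frequency, and each estimate must be within $\epsilon N$ with probability at least $1/2$. Let $\mathrm{pk}(r)$ be the largest number of sites at pairwise distance at least $r$, and let $\Phi(G)=\sum_{r=1}^{\mathrm{diam}(G)}\mathrm{pk}(r)$. We prove that the optimal total traffic is $\Theta(\Phi(G)/\epsilon)$ bits, provided that $\epsilon$ is below an absolute constant, $\epsilon N\ge\Phi(G)$, and there are at least $1/\epsilon$ keys. The upper bound is attained by Relay-Reduce, which merges and recompresses sketches along a suitably chosen spanning tree. The lower bound allows shared randomness, any number of rounds, and arbitrary coding over all links, as long as silence and timing carry no information. Its key step shows that the information required at different distance scales adds up, even when it crosses the same links.

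**KEYWORDS:** Sketch Compression, Distributed Data Streams, One-Sided Error, Communication Complexity

## 1 INTRODUCTION

### 1.1 Background and Motivation

In distributed data streams, many sites observe items and a central analyzer estimates the global frequency of each key. Bandwidth is scarcer than local memory, so the sites compress their sketches before sending them. Cluster-Reduce, by Zhao et al. [1], is a framework for this step. Applied to the Count-Min (CM) sketch [2], it aims at three properties:

- **One-Sided Error:** no frequency is underestimated, so no frequent item is missed.
- **Accuracy:** each overestimate is usually small.
- **Direct Query:** the analyzer answers from the compressed counters.

The purpose of compression is to reduce traffic, so the underlying question is how small the traffic can be. The answer must depend on the network. A site that forwards sketches can merge them with its own and compress the result again. However, one-sided compression rounds upward, so its errors accumulate along a route and never cancel. Finer rounding costs more bits. It is not clear whether feedback, randomization or multipath coding can avoid this cost.

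### 1.2 Limitations of Prior Art

Hokusai [3], Elastic [4] and Cluster-Reduce [1] study how to compress a single sketch. On a network of $n$ sites, adding exact CM sketches along a spanning tree costs $O(n\epsilon^{-1}\log N)$ bits. Rounding along a shortest-path tree, as Jayaram and Woodruff [5] do for frequency moments, essentially replaces $\log N$ by the logarithm of the diameter. Neither method is optimal on all networks.

Lower bounds on general networks are usually obtained by applying a two-party bound to each cut [6–8]. For our problem, two parties need only $O(1/\epsilon)$ bits. A spanning tree carrying $O(1/\epsilon)$ bits per link therefore satisfies all these constraints, and the method stops at $\Omega(n/\epsilon)$. Streaming lower bounds for approximate counting [9, 10] do exceed what a single cut gives. But they concern one pass over a stream, which corresponds to one-way communication along a chain.

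### 1.3 Our Proposed Algorithm

Let $\mathrm{pk}(r)$ be the largest number of sites whose pairwise hop distances are all at least $r$. Define the *packing sum*

$$\Phi(G)=\sum_{r=1}^{\mathrm{diam}(G)}\mathrm{pk}(r).$$

It lies between $n$ and $O(n\log n)$. Our algorithm, Relay-Reduce, first builds a spanning tree in which few sites have tall subtrees. Each site then merges what it receives and rounds the counters upward, with a precision determined by its height. The following theorem, in the model of §2.1, says that no protocol does better by more than a constant factor.

**Theorem 1.1.** *Let $G$ be a connected network with $n\ge2$ sites, each of which may hold items, with at most $N$ items in total.*

*(a) For every $0<\epsilon\le1$, Relay-Reduce is a one-sided protocol with error $\epsilon N$. It sends $O(\Phi(G)/\epsilon)$ bits on every input.*

*(b) There is an absolute constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, $\epsilon N\ge\Phi(G)$ and there are at least $\lfloor\epsilon_0/\epsilon\rfloor$ keys, every one-sided protocol with error $\epsilon N$ has traffic $\Omega(\Phi(G)/\epsilon)$.*

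*The implied constants are absolute.*

The formula has a simple explanation. At distance scale $r$ there are $\mathrm{pk}(r)$ disjoint balls, and each must send about $1/\epsilon$ bits over a distance of about $r$. This costs about $r\cdot\mathrm{pk}(r)/\epsilon$. Summing over $r=1,2,4,\dots$ gives $\Theta(\Phi(G)/\epsilon)$. The difficulty is to prove that a protocol pays the *sum* of these costs, although one link lies in balls of many scales and one message might serve them all.

### 1.4 Contributions

- We give a protocol that sends one message per site, supports direct queries, and uses $O(\Phi(G)/\epsilon)$ bits (§3, §5.1).
- Under the conditions of Theorem 1.1(b), we prove a matching lower bound for interactive randomized protocols on every network (§5.2–§5.6).
- We derive the optimal traffic of common topologies and show that a shortest-path tree can lose a factor $\Theta(\log n)$ (§4). To our knowledge, the characterization is new even for deterministically approximating a single sum.

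## 2 BACKGROUND AND RELATED WORK

In this section, we first define the model and then discuss the earlier work on which we build.

### 2.1 Sketches in Distributed Data Streams

**Network:** $G$ is a connected undirected graph on $n\ge 2$ sites, one of which is the analyzer $o$. Every site holds a multiset of items, and there are at most $N$ items in total. Let $f_i$ be the total frequency of key $i$. All sites know $G$, $N$ and $\epsilon$, and they share random bits.

**Protocols:** A protocol runs for finitely many time slots. Whether a bit crosses a link in a given slot, and in which direction, is determined by the slot number, the shared random bits, and the bits already sent over that link. This convention prevents free signalling by silence or timing. The value of the bit may depend on everything its sender knows. The *traffic* is the expected total number of bits sent, maximized over inputs.

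**Guarantee:** A protocol is *one-sided with error $\epsilon N$* if, for every input and key, the analyzer's estimate satisfies

$$\hat f_i\ge f_i\ \text{ always},\qquad \Pr[\hat f_i>f_i+\epsilon N]\le1/2 .$$

Taking the minimum over $\lceil\log(1/\delta)\rceil$ independent runs replaces $1/2$ by $\delta$. Logarithms written $\log$ are binary.

### 2.2 Related Work for Compressing Sketches

Mergeable summaries [11] keep $O(1/\epsilon)$ words at every site. Manjhi et al. [12, 13] divide an error budget among the heights of an aggregation tree, which they call a *precision gradient*. Our rounding rule applies their idea to the bits of a counter, with a deterministic, upward version of the rounding in [5]. Our tree is a phased variant of farthest-first traversal [14].

### 2.3 Related Work for Lower Bounds

Indyk, Narayanan and Woodruff [15] prove lower bounds for one-sided estimation under $\ell_p$ error. Eslami et al. [16] derive memory lower bounds for one-sided sketches from filters. These bounds do not depend on a network topology.

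The closest techniques come from approximate counting. Ajtai et al. [17] and Wang [9] label a memory state by the extreme counts consistent with it, and we label cuts in the same way. Braverman, Garg and Woodruff [18] and Aden-Ali et al. [10] add up information across the time scales of a stream. Inputs generated by a small-step martingale on a tree appear in Qiao and Valiant [19]. Our Lemma 5.9 is a discrete, weighted form of quantitative differentiation [20]. The new ingredients are a hierarchy of regions that exists in every graph, and a short description of the protocol's error that replaces the causal order of a stream.

## 3 THE RELAY-REDUCE ALGORITHM

### 3.1 Building the Tree

Start with the tree $\{o\}$ and run phases $j=\lceil\log\mathrm{diam}(G)\rceil,\dots,1,0$. Phase $j$ has two steps.

1. Give every site outside the tree a pointer to a neighbour that is one hop closer to the tree. These pointers stay fixed during the phase.
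2. While some site is at distance more than $2^{j-1}$ from the current tree, follow the pointers from that site until they reach the current tree, and add this path.

At the start of phase $j$, every site is within distance $2^j$ of the tree. After phase $0$, the tree spans $G$. The *height* $h(y)$ of a site $y$ is the length of the longest downward path from $y$ in the final tree. Let $n_h$ be the number of sites other than $o$ with height $h$.

### 3.2 Merging and Rounding

**Data Structure:** Each site counts its items in an array of $w=\lceil4/\epsilon\rceil$ counters, using one shared pairwise independent hash function.

**Compression:** A site $y\ne o$ of height $h$ adds its children's arrays to its own. It rounds each counter up to a multiple of

$$\Delta_h=\left\lceil\frac{\epsilon N}{4(h+1)^2n_h}\right\rceil$$

and sends the $w$ quotients to its parent. A quotient $q$ is sent in a prefix-free code with at most $2\log(q+1)+1$ bits [21].

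**Example:** A site holds $[5,90,7]$, receives $[8,104,12]$, and has step $16$. The sums are $[13,194,19]$. It sends $[1,13,2]$, which stands for $[16,208,32]$.

**Direct Query:** The analyzer adds the received arrays to its own. It answers a query with the one counter to which the key hashes.

## 4 APPLICATIONS

Throughout this section, lower bounds assume the conditions of Theorem 1.1(b).

### 4.1 Common Topologies

| Network | $\mathrm{pk}(r)$ for $r\le \mathrm{diam}(G)$ | Optimal traffic |
|---|---|---|
| Balls of radius $r$ have $\Omega(r^{1+\alpha})$ sites, for a fixed $\alpha>0$ (stars, square meshes) | $O(n/r^{1+\alpha})$ | $\Theta(n/\epsilon)$ |
| Chain or ring | $\Theta(n/r)$ | $\Theta(n\log n/\epsilon)$ |
| Chains of length $d\ge2$ joined at a hub | $\Theta(n/r)$ | $\Theta(n\log d/\epsilon)$ |
| $a\times b$ mesh, $a\le b$ | $\Theta(ab/r^2+b/r)$ | $\Theta((ab+b\log b)/\epsilon)$ |

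The choice of tree matters. In a square mesh with the analyzer in a corner, the first row and all the columns form a shortest-path tree. Viewed as a network, this tree has packing sum $\Theta(n\log n)$. Every protocol confined to it therefore sends $\Omega(\log n)$ times as much as Relay-Reduce.

### 4.2 Approximate Counting

With one key, Relay-Reduce is deterministic. Taking $\epsilon=\epsilon_0$ shows that deterministically approximating the total number of items within $\pm\epsilon_0N/2$ costs $\Theta(\Phi(G))$ bits. Randomization does not help if the answer must always be an upper bound.

If errors in both directions are allowed with constant probability, the sites can sample $O(1)$ items in expectation and count the sample with $O(n)$ expected bits. The factor $\Phi(G)/n$ is thus caused by the requirement never to underestimate.

## 5 MATHEMATICAL ANALYSIS

We prove Theorem 1.1(a) in §5.1 and Theorem 1.1(b) in the remaining subsections. We use the following standard facts [22]:

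- Entropy is at most the expected length of a prefix-free encoding.
- $\mathrm{KL}\ge2\,\mathrm{TV}^2$, where the divergence $\mathrm{KL}$ uses natural logarithms and $\mathrm{TV}$ is total variation distance (Pinsker).
- A bit that can be guessed with error probability $p$ has conditional entropy at most $h_2(p)$ (Fano). The binary entropy $h_2$ is concave, and $h_2(0.1)<1/2$.

### 5.1 The Traffic of Relay-Reduce

**Lemma 5.1.** *If $1\le r'\le r\le\mathrm{diam}(G)$ are integers, then $r\,\mathrm{pk}(r)\le3r'\,\mathrm{pk}(r')$. In particular, $n\le\Phi(G)\le3n(1+\ln n)$.*

*Proof.* Take $\mathrm{pk}(r)\ge2$ sites at pairwise distance at least $r$. From each one, follow a shortest path toward another, and mark the sites at distances $0,r',2r',\dots$ up to $(r-r')/2$. The marks are at pairwise distance at least $r'$. Each path has at least $\max\{1,(r-r')/(2r')\}\ge r/(3r')$ marks. The last claim follows from $\mathrm{pk}(1)=n$. □

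**Lemma 5.2.** *The tree of §3.1 satisfies $\sum_{y\ne o}\log(h(y)+2)=O(\Phi(G))$.*

*Proof.* Suppose phase $j$ adds $q_j$ paths. Each has at most $2^j$ new sites. A path toward $o$ uses at most $2^j$ links from phase $j$, so a site added in that phase has height at most $2^{j+1}$. The sum is therefore at most $\sum_jq_j2^j(j+2)$. Phases $0$ and $1$ contribute $O(n)$.

Fix $r$. On every path from a phase with $2^{j-2}\ge r$, mark the sites at distances $0,r,2r,\dots$ up to $2^{j-2}$ from its starting site. The path is a shortest path, and its marks are more than $2^{j-2}$ away from all earlier paths. Hence

$$\mathrm{pk}(r)\ge\sum_{j:\,2^{j-2}\ge r}q_j2^{j-2}/r.$$

Summing over $r$ gives $\Phi(G)=\Omega\big(\sum_{j\ge2}q_j2^jj\big)$. □

**Theorem 5.3.** *For $0<\epsilon\le1$, Relay-Reduce is one-sided with error $\epsilon N$ and always sends $O(\Phi(G)/\epsilon)$ bits.*

*Proof.* Collisions and rounding only increase an estimate. Rounding adds at most $\sum_hn_h(\Delta_h-1)<\epsilon N/2$ to each counter. Collisions add at most $\epsilon N/4$ in expectation, so they add more than $\epsilon N/2$ with probability at most $1/2$.

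Sites of equal height have disjoint subtrees. The rounded counters at height $h$ therefore sum to at most $N+w\epsilon N/2\le4N$, and their $wn_h$ quotients average at most $4(h+1)^2$. By concavity, they take $O(wn_h\log(h+2))$ bits. Now apply Lemma 5.2. □

### 5.2 What a Cut Certifies

The hard inputs place data on some sites other than $o$, called *atoms*. Each atom $a$ has a *mass* $m(a)\ge1$, and $W$ denotes the total mass. An input on $k$ keys is *admissible* if it gives each atom $a$ and key $i$ a real amount $x_a^i\in[0,2m(a)]$, and gives nothing to other sites.

**Lemma 5.4.** *For all $\eta>0$ and $C_0\ge1$ there is $\epsilon_0\in(0,1/2)$ with the following property. Let $\epsilon\le\epsilon_0$, $\epsilon N\ge\Phi(G)$, $k=\lfloor\epsilon_0/\epsilon\rfloor$ and $W\le C_0\Phi(G)$. Suppose a one-sided protocol with error $\epsilon N$ on at least $k$ keys has traffic $\mathcal C$. Then, for every finitely supported distribution on admissible inputs, there is a deterministic protocol with outputs $F^1,\dots,F^k$ such that:*

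1. *$\sum_ax_a^i\le F^i\le2W$ on every admissible input;*
2. *$\frac1k\sum_iE\big[F^i-\sum_ax^i_a\big]\le\eta W$;*
3. *its expected number of bits is $\mathcal C^*\le3\lceil\log(1/\epsilon_0)\rceil\,\mathcal C$.*

*Proof.* Put $g=N/(3kW)$. Then $g\ge1/(3C_0\epsilon_0)\ge1$ for small $\epsilon_0$. Give atom $a$ exactly $\lceil gx^i_a\rceil$ copies of key $i$, which makes at most $N$ items. Take the minimum estimate over $\lceil\log(1/\epsilon_0)\rceil$ runs, divide it by $g$, and replace it by $2W$ if it is larger. Property 1 always holds. The expected excess is at most

$$W/g+\epsilon N/g+2\epsilon_0W\le(3C_0+5)\epsilon_0W.$$

By Markov's inequality, some choice of the random bits keeps both the average excess and the expected cost within three times their bounds. Choose $\epsilon_0\le\eta/(9C_0+15)$. □

Fix such a deterministic protocol. The possible transcripts of a link form a prefix-free set, and each transcript determines its own timing. So the entropy of the transcripts on a set of links is at most the expected number of bits sent over them.

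For a set $S$ of sites with $o\notin S$, let $\partial S$ be the set of links leaving $S$. Given an execution, define $U^i(S)$ as the supremum of the amount of key $i$ in $S$, over all admissible inputs that produce the same transcripts on $\partial S$. Thus **$U^i(S)$ is a function of the transcripts on $\partial S$**, and it is at least the true amount. We omit $i$ when the key is fixed.

**Lemma 5.5.** *If $S_1,\dots,S_q$ are disjoint subsets of $S$ and $o\notin S$, then $\sum_lU(S_l)\le U(S)\le F$.*

*Proof.* Let $x$ be the actual input, and let $x^{(l)}$ be an admissible input with the same transcripts on $\partial S_l$. Form the admissible input that equals $x^{(l)}$ on each $S_l$ and equals $x$ elsewhere. By induction on time, sites in $S_l$ behave as under $x^{(l)}$, and all other sites behave as under $x$. The induction works because the executions on $x^{(l)}$ and $x$ agree on $\partial S_l$.

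The transcripts on $\partial S$ are unchanged, which gives the first inequality after taking suprema. The analyzer's output is also unchanged. Taking $q=1$ and $S_1=S$, property 1 gives the second inequality. □

**Lemma 5.6.** *Let every site other than $o$ be an atom of mass $1$, and let the $x_a^i$ be independent uniform bits. If $\eta\le0.1$, then $\mathcal C^*\ge k(n-1)/4$.*

*Proof.* Guess $x^i_a=1$ exactly when $U^i(\{a\})\ge1$. A wrong guess implies $U^i(\{a\})-x^i_a\ge1$. By Lemma 5.5, the average error probability is at most $\eta$. Fano's inequality shows that the entropies of the transcripts on the sets $\partial\{a\}$ sum to at least $k(n-1)/2$. Each link is counted at most twice. □

### 5.3 A Hierarchy of Regions

The *level* of a site is its distance from $o$. Let $\Pi_t$ denote the transcripts on the links between levels $t$ and $t+1$. These link sets are disjoint, so

$$\mathcal C^*\ge\sum_tH(\Pi_t).\tag{1}$$

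We will make each $\Pi_t$ reveal information about many regions and scales at once. Put

$$\lambda_j=3^{6^j},\qquad\ell_j=\lambda_j^6=\lambda_{j+1},\qquad D_j=\log_3\lambda_j^4=4\cdot6^j .$$

We use only $j\ge j_0$, where $j_0$ is a large constant. Write $\omega=\sum_{j\ge j_0}1/D_j$. Then $\sum_{j\ge j_0}1/\lambda_j\le\omega$, and $\omega\to0$ as $j_0\to\infty$. Given a shift $s$, an interval of levels is *aligned* if it has the form $(s+qL,\,s+(q+1)L]$, where $q$ is an integer and $L$ is a power of $3$.

A *region* $P$ of *rank* $j$ consists of:

- an aligned interval $J_P$ of $\ell_j$ levels;
- a set of sites with levels in $J_P$, called its *core*;
- one atom in the core at each level $t\in J_P$ with $t\equiv s\pmod{\lambda_j^2}$, of mass $\lambda_j^2D_j$.

Its *halo* is the set of sites within distance $\lambda_j^5$ of the core. Its atoms have total mass $\ell_jD_j$.

**Lemma 5.7.** *There is an absolute constant $C_0$ such that, for every sufficiently large $j_0$, every network has a shift $s$ and a possibly empty family of regions of ranks at least $j_0$ satisfying:*

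1. *No halo contains $o$, and halos of equal rank are disjoint.*
2. *Suppose $P$ has rank $j$ and $Q$ has smaller rank. The halo of $Q$ contains no atom of $P$. It is either disjoint from the halo of $P$, or contained in the core of $P$ with all its levels in one aligned interval of length $\lambda_j^2$.*
3. *The total mass $W$ satisfies $W\le C_0\Phi(G)$ and $\Phi(G)\le C_0W+9\ell_{j_0}n$.*

The proof is in Appendix A. Until the proof of Theorem 5.12, we assume that the family is nonempty.

**The Forest:** A *node* of a rank-$j$ region $P$ is a pair $v=(P,I)$, where $I\subseteq J_P$ is aligned and has length at least $\lambda_j^2$. We write $|v|$ for this length, and $t\in v$ for $t\in I$. Nodes of length $\lambda_j^2$ are *blocks*. The other nodes are *inner*, and an inner node $v$ has its three thirds $v_1,v_2,v_3$ as children, in order of level.

By Lemma 5.7, any two halos are nested or disjoint. Suppose $P$ is the lowest-ranked region of rank above that of $Q$ whose halo contains the halo of $Q$. We attach the top node of $Q$ to the block of $P$ in which it lies. Each block also has its own atom as a child. The result is a forest whose leaves are the atoms.

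Let $m(v)$ be the total mass of the atoms below $v$. A region has $D_j$ generations of inner nodes and mass $D_j$ per level of its own. Hence

$$\sum_{v\text{ inner}}|v|=W,\qquad\sum_{u\text{ inner},\ u\preceq v}|u|\le m(v),\tag{2}$$

where $u\preceq v$ means that $u$ is $v$ or a descendant of $v$.

### 5.4 The Hard Input

For an inner node $v$, let $p_v=(m(v_l)/m(v))_{l=1,2,3}$. Call $v$ *balanced* if every entry of $p_v$ is at least $0.3$, and hence at most $0.4$. For every node, put

$$R_v=\tfrac1{100}\sqrt{|v|\,m(v)} .$$

By (2), $|v|/100\le R_v\le m(v)/100$ for inner $v$. Passing to a child of an inner node multiplies $R$ by at most $3^{-1/2}$. At a balanced node, the factor lies in $[0.3,0.4]$.

A node of a rank-$j$ region is *signed* if $\lambda_j^3<|v|\le\lambda_j^4$. The signed nodes have total length $W/4$. For every signed node $v$ and key $i$, draw an independent uniform sign $\xi_v^i\in\{-1,1\}$.

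For each key, define amounts $x(v)$ from the top down. At the roots, $x(v)=m(v)$. Every node divides its amount among its children in proportion to their masses, with the following correction. Call $v$ *frozen* if $x(v)/m(v)\notin[1/2,3/2]$, and *live* if it is signed, balanced and not frozen. **A live node adds $\xi_vR_v$ to its first child and subtracts $\xi_vR_v$ from its third child.**

One step changes the ratio $x/m$ by at most $1/30$, and the ratio is constant below a frozen node. So the amounts at the atoms form an admissible input. We apply Lemma 5.4 to this distribution.

**Lemma 5.8.** *Let $\mathbf u=(\frac13,\frac13,\frac13)$. Then*

$$\sum_{v\text{ inner}}|v|\,\mathrm{KL}(\mathbf u\,\|\,p_v)\le\omega W.\tag{3}$$

*The unbalanced inner nodes have total length at most $450\,\omega W$. For every key and all signs, the frozen inner nodes have total length at most $W/1000$.*

*Proof.* Consider a rank-$j$ region whose top node has mass $M$. For each of its levels $t$, sum $\ln\frac{m(v)/|v|}{m(c)/|c|}$ over its inner nodes $v\ni t$, where $c$ is the child containing $t$. A block has mass at least $D_j$ per level, so the sum telescopes to at most $\ln\frac{M}{\ell_jD_j}$. Summing over $t$ shows that the region contributes at most $\ell_j\ln\frac M{\ell_jD_j}\le M/D_j$ to (3). The values $M$ within one rank sum to at most $W$, which proves (3). By Pinsker's inequality, an unbalanced node has divergence at least $1/450$.

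Now track $\sum m(v)\big(x(v)/m(v)-1\big)^2$ while replacing nodes by their children, starting from the roots. It starts at $0$. It changes only at live nodes, where it grows by

$$R_v^2/m(v_1)+R_v^2/m(v_3)\le7\cdot10^{-4}|v|.$$

It thus ends at no more than $7\cdot10^{-4}W/4$. So the atoms below frozen nodes have mass at most $W/1000$. Apply (2) to the maximal frozen nodes. □

### 5.5 Recovering the Signs

**Caps:** For a rank-$j$ region $P$, consider the sets of sites within distance $h$ of its core, for $0\le h<\lambda_j^5$. Their boundaries are disjoint sets of links inside the halo. Let $K_P$ be the set whose boundary carries the fewest bits in expectation. Call the transcripts on $\partial K_P$ the *cap* of $P$. All caps of rank $j$ together have entropy at most $\mathcal C^*/\lambda_j^5$.

Let $S_{P,t}$ be the set of sites of $K_P$ with level at most $t$. The cap of $P$ and $\Pi_t$ together determine $U(S_{P,t})$.

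**Slack:** Fix a key. For a node $v=(P,(t_0,t_1])$, define

$$Z(v)=U(S_{P,t_1})-U(S_{P,t_0})-x(v),$$

and let $Z=0$ at atoms. For the top node of $P$, we have $U(S_{P,t_0})=0$ because this set contains no atom.

At an inner node, $Z$ equals the sum over the children. At a block, $Z$ is at least the sum over the children. To see this, apply Lemma 5.5 to the following disjoint subsets of $S_{P,t_1}$: the set $S_{P,t_0}$, the block's atom, and the sets $S_{Q,\max J_Q}$ of the attached regions. It follows that $Z\ge0$ everywhere. Lemma 5.5 also bounds the sum of $Z$ over the roots, and hence over any pairwise incomparable nodes, by

$$Z_*=F-\textstyle\sum_ax_a\le2W.$$

For an inner node, define

$$d_v=\tfrac12\sum_{l=1}^3\Big|Z(v_l)-\frac{m(v_l)}{m(v)}Z(v)\Big|.$$

The slack could conceal a sign if $d_v$ were comparable to $R_v$. The next lemma, proved in Appendix B, shows that a small total slack can do this at only a small fraction of the nodes, weighted by length.

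**Lemma 5.9.** *For every key and execution, $\Psi:=\sum_{v\text{ inner}}|v|\sqrt{d_v/R_v}=O\big(Z_*^{1/4}W^{3/4}\big)$.*

**Advice:** At a block boundary $t$ of $P$, let $Z_P(t)$, $x_P(t)$ and $m_P(t)$ be the sums of $Z$, $x$ and $m$ over the blocks of $P$ up to level $t$. Then $U(S_{P,t})=x_P(t)+Z_P(t)$.

Fix an integer $b\ge1$ with $3^b\le\lambda_{j_0}^2$, and put $\theta=0.3^b/10$. For each key, the *advice* of an inner node $u=(P,(t_0,t_1])$ is

$$A_u=\Big(\Big\lfloor\frac{Z_P(t_0)}{\theta R_u}\Big\rfloor,\Big\lfloor\frac{Z_P(t_1)}{\theta R_u}\Big\rfloor\Big).$$

From now on, $L$ ranges over the lengths of signed nodes. Let $\Gamma_L$ consist of the caps of all ranks $j$ with $\lambda_j^4\ge L$, and the advice, for all keys, of all inner nodes of length at least $3^bL$. Let $\mathcal F_L$ consist of $\Gamma_L$ and the signs of all nodes longer than $L$.

In an interactive protocol, $\Gamma_L$ may depend on every sign. The following bound, proved in Appendix C, shows that it is too short to reveal many of them. In this lemma and the next, the implied constants are absolute.

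**Lemma 5.10.** $\sum_LL\cdot H(\Gamma_L)\le2\omega\,\mathcal C^*+O(b\,3^{-b})\,kW.$

A *test* is a triple $(i,v,t)$, where $i$ is a key, $v$ is a signed node, and $t$ lies in the middle third of $v$. There are $kW/12$ tests.

**Lemma 5.11.** *For each test, $\xi^i_v$ can be guessed from $\mathcal F_{|v|}$ and $\Pi_t$ so that the error probability, averaged over all tests, is at most $0.012+O(b\omega+\theta^{-1/2}\eta^{1/4})$.*

*Proof.* Let $v$ belong to a region $P$ of rank $j$. Let $\beta=(P,(t^-,t^+])$ be the block containing $t$. For $Y\in\{x,Z\}$ and a node $u=(P,(t_0,t_1])$ containing $t$, define the interpolation

$$Y^u=Y_P(t_0)+\frac{m_P(t^-)-m_P(t_0)}{m(u)}\,Y(u).$$

It is a convex combination of $Y_P(t_0)$ and $Y_P(t_1)$, and $Y^\beta=Y_P(t^-)$.

Suppose $u$ is inner and $c$ is its child containing $t$. Then $Y^c-Y^u$ is a weighted sum of the three deviations $Y(u_l)-\frac{m(u_l)}{m(u)}Y(u)$. The weight is $1$ before $c$, lies in $[0,1]$ at $c$, and is $0$ after $c$. The deviations sum to zero, so $|Z^c-Z^u|\le d_u$. Likewise, $x^c-x^u$ vanishes unless $u$ is live. For live $u$, it has absolute value at most $R_u$, and it equals $\xi_uR_u$ when $c$ is the middle child.

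Now let $u$ be the ancestor $b$ generations above $v$. The signs of longer nodes determine $x^v$. The advice $A_u$ gives a number $\tilde Z$ with $|\tilde Z-Z^u|\le\theta R_u$. We guess the sign of

$$U(S_{P,t})-x^v-\tilde Z .$$

Suppose the following four conditions hold:

- (a) $v$ is not frozen;
- (b) all nodes on the path from $u$ to $v$ are balanced;
- (c) $x(\beta)+Z(\beta)\le R_v/10$;
- (d) $\sum d_{u'}\le\theta R_u$, summed over the inner nodes $u'\preceq u$ of $P$ that contain $t$.

Then $v$ is live and $\theta R_u\le R_v/10$. The live nodes below $v$ contribute at most $(0.4+0.4^2+\cdots)R_v$, so

$$|x_P(t^-)-x^v-\xi_vR_v|\le\tfrac23R_v.$$

Also $|Z_P(t^-)-\tilde Z|\le R_v/5$. By monotonicity of $U$ and (c), we have $0\le U(S_{P,t})-U(S_{P,t^-})\le R_v/10$. These errors sum to less than $R_v$, so the guess is right.

For a fixed key, we count the pairs $(v,t)$ that violate each condition.

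(a) There are at most $W/1000$, by Lemma 5.8.

(b) An unbalanced node $u'$ accounts for at most $(b+1)|u'|$ pairs. The total is $O(b\omega W)$.

(c) Summing $x(\beta)+Z(\beta)$ over $t\in v$ gives $\lambda_j^2(x(v)+Z(v))$. By Markov's inequality, $v$ has at most $1000\lambda_j^2(x(v)+Z(v))/|v|$ bad levels. Signed nodes of one length are incomparable, so their values of $x+Z$ sum to $O(W)$. Summing over the lengths $|v|>\lambda_j^3$ and over $j$ gives $O(\omega W)$.

(d) The pair $(u,t)$ determines $(v,t)$. By subadditivity of the square root, the count is at most

$$\theta^{-1/2}\sum_{(u,t)}\sum_{u'}\sqrt{d_{u'}/R_u}\ \le\ \theta^{-1/2}\sum_{u'}|u'|\sqrt{d_{u'}/R_{u'}}\sum_{q\ge0}3^{-q/4}=O(\theta^{-1/2}\Psi).$$

By Lemma 5.9, property 2 of Lemma 5.4 and Jensen's inequality, the average of $E\Psi$ over keys is $O(\eta^{1/4}W)$. Dividing the four counts by $W/12$ proves the lemma. □

### 5.6 Adding Up the Scales

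**Theorem 5.12.** *There is an absolute constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, $\epsilon N\ge\Phi(G)$ and there are at least $k=\lfloor\epsilon_0/\epsilon\rfloor$ keys, every one-sided protocol with error $\epsilon N$ has traffic $\mathcal C=\Omega(\Phi(G)/\epsilon)$.*

*Proof.* Choose $b$ so that the last term of Lemma 5.10 is at most $kW/48$. Next choose $j_0$ large and $\eta\le0.1$ small, so that $\omega\le1/2$, $3^b\le\lambda_{j_0}^2$, and the bound in Lemma 5.11 is at most $0.1$. Take $\epsilon_0$ from Lemma 5.4. None of these constants depends on $G$.

Suppose $W>0$. Let $\xi_L$ denote all signs of nodes of length $L$. Let $\xi_{L,t}$ denote those whose node contains $t$. For $L'<L$, the side information $\mathcal F_{L'}$ includes both $\mathcal F_L$ and $\xi_{L,t}$. The chain rule therefore gives

$$H(\Pi_t)\ge\sum_LI(\Pi_t;\xi_{L,t}\mid\mathcal F_L)=\sum_L\big[H(\xi_{L,t}\mid\mathcal F_L)-H(\xi_{L,t}\mid\mathcal F_L,\Pi_t)\big].\tag{4}$$

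We sum both terms over $t$. The aligned intervals of length $L$ partition $\xi_L$ into groups, and each group equals $\xi_{L,t}$ for exactly $L$ values of $t$. Moreover, $\xi_L$ is independent of the signs of longer nodes. Thus

$$\sum_{L,t}H(\xi_{L,t}\mid\mathcal F_L)\ge\sum_LL\,H(\xi_L\mid\mathcal F_L)\ge\sum_LL\big(H(\xi_L)-H(\Gamma_L)\big)\ge\frac{kW}4-\mathcal C^*-\frac{kW}{48}.$$

For the second term, there are $kW/4$ triples $(i,v,t)$ with $v$ signed and $t\in v$. The $kW/6$ triples that are not tests contribute at most one bit each. By Lemma 5.11 and Fano's inequality, the tests contribute at most $1/2$ on average. Thus

$$\sum_{L,t}H(\xi_{L,t}\mid\mathcal F_L,\Pi_t)\le\frac{kW}6+\frac{kW}{24}.$$

Substituting into (1) and (4) gives $2\mathcal C^*\ge kW/48$. Hence $\mathcal C=\Omega(kW)$, which also holds trivially if $W=0$.

Applying Lemma 5.4 to the distribution of Lemma 5.6 gives $\mathcal C=\Omega(kn)$. Finally, $\Phi(G)=O(W+n)$ by Lemma 5.7, and $k\ge\epsilon_0/(2\epsilon)$. □

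## 6 CONCLUSION

On every network whose sites all hold data, one-sided frequency estimation with constant failure probability costs $\Theta(\Phi(G)/\epsilon)$ bits, for small $\epsilon$, enough keys and $\epsilon N\ge\Phi(G)$. One sweep of merging and recompressing along the right tree attains this bound. Interaction and coding across routes gain at most a constant factor.

The result is asymptotic. We have not optimized the constants, and those in the lower bound are very small. The optimal dependence on a small failure probability remains open, as does the case in which some sites only relay data.

## A PROOF OF LEMMA 5.7

Let $\mathcal J=\{j\ge j_0:9\ell_j\le\mathrm{diam}(G)\}$ and

$$W^*=\sum_{j\in\mathcal J}\mathrm{pk}(9\ell_j)\,\ell_jD_j.$$

We first compare $W^*$ with $\Phi(G)$ using Lemma 5.1. For $j\in\mathcal J$, the radii in $(\lambda_j,\ell_j]$ contribute $\Omega(\mathrm{pk}(9\ell_j)\ell_jD_j)$ to $\Phi(G)$, and these ranges are disjoint. The radii in $[9\ell_j,9\ell_{j+1})$ contribute $O(\mathrm{pk}(9\ell_j)\ell_jD_j)$. The radii below $9\ell_{j_0}$ contribute at most $9\ell_{j_0}n$. So property 3 holds for any family with $W^*/4\le W\le W^*$. If $\mathcal J$ is empty, take the empty family.

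**Candidates.** For each $j\in\mathcal J$, fix $\mathrm{pk}(9\ell_j)$ centers at pairwise distance at least $9\ell_j$. At most one has level at most $4\ell_j$. Remove it, which leaves at least half of the centers. The *ball* of a center is the set of sites within distance $4\ell_j$. No ball contains $o$, and balls of one rank are at distance at least $\ell_j$ from each other.

Choose $s$ uniformly modulo the largest $\ell_j$. For each $j$, choose an integer $\varrho_j$ uniformly from $[2\ell_j,3\ell_j)$. A rank-$j$ center $y$ at level $t$ defines a candidate region as follows:

- Its interval $J$ is an aligned interval of length $\ell_j$ inside $(t-2\ell_j,t]$.
- Its core consists of the sites within distance $\varrho_j$ of $y$ whose levels lie in $J$.
- Its atoms are taken from a shortest path from $y$ to $o$. This path has a site of the core at every level of $J$.

The halo of the candidate lies inside its ball, so property 1 holds.

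**Discarding.** Discard a candidate $Q$ if, for some larger rank $j\in\mathcal J$, its ball contains

- (i) a site whose level is congruent to $s$ modulo $\lambda_j^2$, or
- (ii) a site in the halo but not in the core of a rank-$j$ candidate.

Balls are connected. So a ball that avoids (i) lies within one aligned interval of length $\lambda_j^2$ and contains no rank-$j$ atom. A ball that avoids (ii) lies inside the core or outside the halo of each rank-$j$ candidate. The surviving candidates therefore satisfy property 2.

The ball of $Q$ has diameter at most $8\lambda_j$, so (i) has probability $O(1/\lambda_j)$. This ball meets at most one rank-$j$ ball, and the center $y$ of that ball does not depend on the random choices. A site as in (ii) either has its distance from $y$ in $(\varrho_j,\varrho_j+\lambda_j^5]$, or has its level within $\lambda_j^5$ of a number congruent to $s$ modulo $\ell_j$. Hence (ii) has probability $O(\lambda_j^5/\ell_j)=O(1/\lambda_j)$.

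For large $j_0$, each candidate survives with probability at least $1/2$. Some outcome therefore keeps mass at least $W^*/4$. □

## B PROOF OF LEMMA 5.9

Put $z_v=Z(v)/m(v)$ and $\phi(v)=m(v)\ln(1+z_v)\ge0$. The sum of $\phi$ over the roots is at most $Z_*$. At a block, $\phi$ is at least the sum over the children, by concavity and monotonicity of the logarithm.

At an inner node, let $q_v$ be the distribution on the children proportional to $m+Z$. Its total variation distance from $p_v$ is $d_v/\big(m(v)(1+z_v)\big)$. By Pinsker's inequality,

$$\phi(v)-\sum_l\phi(v_l)=m(v)\,\mathrm{KL}(p_v\|q_v)\ge\frac{2d_v^2}{m(v)(1+z_v)^2}.$$

Summing over the forest and using $R_v^2=10^{-4}|v|\,m(v)$, we obtain

$$\sum_{v\text{ inner}}|v|\Big(\frac{d_v}{R_v(1+z_v)}\Big)^2=O(Z_*).\tag{5}$$

For $\tau>0$, the maximal inner nodes with $z_v>\tau$ are incomparable, so their total mass is at most $Z_*/\tau$. By (2), the inner nodes with $z_v>\tau$ have total length at most $\min\{W,2W/\tau\}$. Integrating gives

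$$\sum_{v\text{ inner}}|v|(1+z_v)^{2/3}\le W+\int_0^\infty\tfrac23\tau^{-1/3}\min\{W,2W/\tau\}\,d\tau=O(W).\tag{6}$$

By Hölder's inequality, $\Psi$ is at most the left side of (5) to the power $1/4$, times the left side of (6) to the power $3/4$. □

## C PROOF OF LEMMA 5.10

The caps of rank $j$ occur in $\Gamma_L$ only when $L\le\lambda_j^4$, and these lengths sum to at most $2\lambda_j^4$. So the caps contribute at most $\sum_j2\lambda_j^4\,\mathcal C^*/\lambda_j^5\le2\omega\,\mathcal C^*$.

Fix a key. Let $H_u=H(A_u)$ if $u$ is the top node of its region. Otherwise let $H_u=H(A_u\mid A_{\bar u})$, where $\bar u$ is the parent of $u$. The advice $A_u$ occurs only when $L\le3^{-b}|u|$, and then the advice of its ancestors in the region also occurs. By the chain rule, this key contributes at most $2\cdot3^{-b}\sum_u|u|H_u$. It suffices to prove

$$\sum_{u\text{ inner}}|u|H_u=O(bW).$$

We use the fact that an integer within distance $q$ of a known prediction has a prefix-free encoding with $O(1+\log(1+q))$ bits.

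**Nodes other than top nodes.** Interpolating from $A_{\bar u}$ in proportion to mass predicts $Z_P$ at both ends of $u$ within $\theta R_{\bar u}+d_{\bar u}$. Since $\log(1/\theta)=O(b)$ and $\log(1+q)=O(\sqrt q)$,

$$H_u=O\Big(b+\log\frac{R_{\bar u}}{R_u}+E\sqrt{d_{\bar u}/R_{\bar u}}\Big).$$

Multiply by $|u|$ and sum. The first term gives $O(bW)$ by (2). The third gives $O(W)$ by Lemma 5.9 and $Z_*\le2W$. For the second term, every inner node $v$ satisfies

$$\sum_l|v_l|\ln\frac{R_v}{R_{v_l}}=|v|\Big(\ln3+\tfrac12\mathrm{KL}(\mathbf u\|p_v)\Big).$$

All summands on the left are nonnegative, so (2) and (3) bound this term by $O(W)$.

**Top nodes.** Let $u$ be the top node of a rank-$j$ region. The first entry of $A_u$ is $0$, and $R_u\ge\ell_j/100$. We have

$$1+\frac{100Z(u)}{\theta\ell_j}\le\frac{100D_j}\theta\Big(1+\frac{Z(u)}{\ell_jD_j}\Big),$$

so

$$|u|H_u=O\big(\ell_j(b+\log D_j)+E[Z(u)]/D_j\big).$$

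Over all regions, the first term sums to $O(bW)$, because the values $\ell_jD_j$ sum to $W$. Top nodes of one rank are incomparable, so the second term sums to $O(\omega W)$. □
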